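# A Boson peak at every density in three-dimensional Euclidean random matrices with positive springs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scalar vibrations of uncorrelated particles in three dimensions. The springs are positive and bounded, decay faster than any power of the distance $r$, and are no weaker than $\exp[-o(r^3)]$. This includes the Gaussian model of Grigera, Martín-Mayor, Parisi and Verrocchio. At every density we prove that the integrated density of states is $\mathcal N(\omega)=(\omega/\omega_D)^3[1+a\omega^2+O(\omega^{3-\epsilon})]$, with $a\ge 9/(20\omega_0^2)$, where $\omega_0^2$ is the mean square frequency. The constant $9/20$ is optimal. Hence $\mathcal N(\omega)/\omega^3$ and the specific heat divided by $T^3$ both have a maximum above the Debye level, although the system is never unstable.

## I. INTRODUCTION

Glasses have more low-frequency vibrations than Debye's theory predicts. This excess, the Boson peak, is seen as a maximum in the density of states divided by $\omega^2$, or in the specific heat divided by $T^3$. Euclidean random matrices (ERM) [2] are a simple off-lattice setting in which to look for its origin. The present knowledge is of three kinds.

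1. Grigera, Martín-Mayor, Parisi and Verrocchio [1] resummed the expansion in the inverse density. They obtained the peak as the forerunner of a **mechanical instability** reached on lowering the density. They also saw it numerically for Gaussian springs, which are always stable, and read this as an instability at zero density. The resummation is uncontrolled, and its low-frequency self-energy was later corrected [3].

2. There are indications that **an instability is not needed**. Simulations of the Gaussian model show an excess of modes at high density as well [4]. Gurarie and Altland [5] argued that disorder enhances the low-frequency density of states of an elastic continuum. Lerner and Bouchbinder [6] relate non-Debye spectra to the bending of the phonon dispersion.

3. The **rigorous results** known to us do not reach the excess. Müller and Stollmann [7] obtained the Debye exponent on percolation graphs. Armstrong and Venkatraman [8] obtained optimal first-order rates for the low eigenvalues on Poisson points. Long-time homogenization [9] follows a three-dimensional wave for about $\omega^{-3/2}$ periods. This gives a relative frequency resolution $\omega^{3/2}$, while the excess has relative size $\omega^2$. For periodic media, the sign of the bending was found by Conca, Orive and Vanninathan [10].

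Here we determine the first correction to Debye's law for uncorrelated particles in three dimensions with positive, rapidly decaying springs. We bound it from below at every density, with the best possible constant. By a Boson peak we shall mean a maximum, above the Debye level, of $\mathcal N(\omega)/\omega^3$ and of $C(T)/T^3$.

Two ingredients are borrowed. The moment bound on the non-affine displacements adapts an argument of Gloria and Otto [11]. The fact that disorder averages can be expanded twice as far as individual samples is known in homogenization [12]. The passage to a sharp count of modes is made by an inertia argument, which uses the resolvent only outside the spectrum.

Section II defines the model and states the results. Section III estimates the response to a strain. Section IV locates the Brillouin peak and Sec. V counts the modes. Section VI treats dense systems and proves optimality, and Sec. VII concludes.

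## II. THE MODEL AND THE RESULTS

Place $N$ particles independently and uniformly in a periodic cube of side $L$, at density $\rho=N/L^3$. Let $\mathbf x_{ij}$ be the shortest vector from particle $i$ to particle $j$. With $f_{ij}=f(|\mathbf x_{ij}|)$ and $f_{ii}=0$, the matrix of Ref. [1] is

$$(Mu)_i=\sum_j f_{ij}(u_i-u_j).\tag{1}$$

We call $f$ *admissible* if it is measurable and bounded and, as $r\to\infty$,

$$f(r)=O(r^{-m})\ \text{ for every } m,\qquad \inf_{t\le r}f(t)\ge \exp[-o(r^3)].\tag{2}$$

Gaussian and exponential springs are admissible. Some lower bound is necessary, since springs of finite range leave isolated particles with zero frequency.

Let $\mathcal N(\omega)$ be the fraction of eigenvalues not exceeding $\omega^2$ in the thermodynamic limit. The mean square frequency is $\omega_0^2=\rho\int f\,d^3x$. The sound velocity is defined by the relaxed elastic modulus along a unit vector $\mathbf n$:

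$$c^2=\lim_{L\to\infty}\frac1{2N}\,\mathbb E\min_{\phi}\sum_{i,j}f_{ij}(\mathbf n\cdot\mathbf x_{ij}+\phi_j-\phi_i)^2 .\tag{3}$$

**Theorem 1.** *Let $f$ be admissible and $\rho>0$. The limit (3) exists and is positive. With $\omega_D^3=6\pi^2\rho c^3$, there is a number $a$ such that, for every $\epsilon>0$,*

$$\mathcal N(\omega)=\frac{\omega^3}{\omega_D^3}\left[1+a\omega^2+O(\omega^{3-\epsilon})\right]\qquad(\omega\to0),\tag{4}$$

*and*

$$a\ge\frac{9}{20\,\omega_0^2}.\tag{5}$$

**Corollary.** *Under the same assumptions, the specific heat per particle ($\hbar=k_B=1$) is*

$$C(T)=\frac{4\pi^4}{5}\frac{T^3}{\omega_D^3}\left[1+\frac{100\pi^2}{21}aT^2+O(T^{3-\epsilon})\right].\tag{6}$$

*The functions $\mathcal N(\omega)/\omega^3$ and $C(T)/T^3$ attain maxima strictly above their Debye values. The first maximum lies in $0<\omega<\omega_D$.*

**Theorem 2.** *Let $f$ be admissible and $m_k=\int|\mathbf x|^kf\,d^3x$. Then*

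$$\lim_{\rho\to\infty}a\,\omega_0^2=\frac9{20}\,\frac{m_0m_4}{m_2^2}.\tag{7}$$

*Consequently, the constant in (5) cannot be increased.*

## III. RESPONSE TO A STRAIN

### A. Regular configurations

By (2) we can choose lengths $\ell$ and $r_0\ge3\ell$, both of size $L^{o(1)}$, such that $L/\ell$ is an integer and

$$\frac{\ell^3}{\log L}\to\infty,\qquad \inf_{r\le3\ell}f(r)\ge L^{-o(1)},\qquad \int_{|\mathbf x|>r_0}(1+|\mathbf x|^2)f\,d^3x\le L^{-10}.$$

We delete the springs longer than $r_0$, and restore them in Sec. V B. We also divide the box into cells of side $\ell$.

A configuration is *regular* if every axis-parallel cube of side $\ell$ holds between $2$ and $8\rho\ell^3$ particles. By Chernoff's bound, the other configurations have *negligible* probability, meaning smaller than any power of $1/L$. Statements and averages will refer to regular configurations. All quantities used are bounded by powers of $L$ there, so discarding a further negligible event changes averages negligibly.

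We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le L^{o(1)}B$ with a deterministic factor that is uniform in the indices and parameters. For example, each particle has $O_\prec(1)$ neighbours.

Let $(u,v)=\sum_iu_i^*v_i$, and let $\bar u$ be the mean of $u$. Write $M(u,v)=(u,Mv)$ and $M(u)=M(u,u)$. Split $M=M^k+T_k$, where $T_k$ contains the springs of particle $k$, and put

$$|\nabla u|_k^2=T_k(u)=\sum_jf_{kj}|u_j-u_k|^2,\qquad\text{so that}\quad \sum_k|\nabla u|_k^2=2M(u).$$

Let $R_s=(M+s)^{-1}$. The maximum principle gives $s\|R_sg\|_\infty\le\|g\|_\infty$. Let $M^+$ be the pseudo-inverse of $M$ and $\gamma_i=M^+\delta_i$. The plane waves are $(E_p)_j=\exp(\mathrm i\mathbf p\cdot\mathbf x_j)$, with $\mathbf p\in(2\pi/L)\mathbb Z^3$.

**Lemma 1.** *(a) For $L^{-2}\le s\le1$,*

$$\|\gamma_i\|_4\prec1,\qquad \big\||\nabla\gamma_i|\big\|_{7/4}\prec1,\tag{8}$$

$$(R_s)_{ii}\prec1,\qquad (R_s^2)_{ii}\prec s^{-1/2},\qquad (R_s^2M^+)_{ii}\prec s^{-3/2}.\tag{9}$$

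*(b) Let $k'$ be another particle in the cell of $k$. If $u_k=u_{k'}$, then $M(u)\prec M^k(u)$.*

*(c) Let $L^{-1/2}\le\Lambda\le L^{-1/20}$. If $u\perp E_p$ for all $|\mathbf p|\le\Lambda$, then $\Lambda^2\|u\|_2^2\prec M(u)$.*

*Proof.* Particles in the same or adjacent cells are joined by springs of strength at least $L^{-o(1)}$. Choose one representative per cell. The Sobolev inequality on the lattice of cells then gives $\|u-\bar u\|_6^2\prec M(u)$.

For (a) we use Nash's argument. The vector $P_t=\exp(-tM)\delta_i-1/N$ has $\|P_t\|_1\le2$. By Hölder's inequality, $\|P_t\|_2^{10/3}\prec M(P_t)=-\frac12\frac d{dt}\|P_t\|_2^2$. Hence $\|P_t\|_2^2\prec t^{-3/2}$, and the semigroup property gives $\|P_t\|_\infty\prec t^{-3/2}$ and $M(P_t)\prec t^{-5/2}$. Interpolation with the $\ell^1$ norms yields

$$\|P_t\|_4\prec(1+t)^{-9/8},\qquad \big\||\nabla P_t|\big\|_{7/4}\prec(1+t)^{-15/14}.$$

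Integrating over $t$ proves (8). The spectral measure of $\delta_i$ has mass $1/N$ at zero and mass $O_\prec(x^{3/2})$ on $(0,x]$, which proves (9).

For (b), join each neighbour of $k$ to $k'$ by a chain of $O_\prec(1)$ representatives that avoids $k$.

For (c), take an even Schwartz function $\kappa_0\ge0$ that is at least $1$ on the unit ball and has Fourier transform supported in the unit ball. Let $\kappa$ be the periodization of $\Lambda^3\kappa_0(\Lambda\mathbf x)$. Then $\sum_j\kappa(\mathbf x_{ij})u_j=0$, so

$$\sum_{i,j}\kappa(\mathbf x_{ij})|u_i-u_j|^2=2\sum_{i,j}\kappa(\mathbf x_{ij})|u_i|^2\ge L^{-o(1)}\|u\|_2^2 .$$

Telescoping along lattice paths, the sum of $|u_i-u_j|^2$ over pairs whose cells differ by a given lattice vector $z$ is $O_\prec((1+|z|^2)M(u))$. The left side is therefore $O_\prec(\Lambda^{-2}M(u))$. ∎

We control fluctuations by removing particles. Let $F$ be a function of independent variables $\mathbf x_1,\dots,\mathbf x_N$, and let $F^k$ not depend on $\mathbf x_k$. For $q\ge1$,

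$$\mathbb E|F-\mathbb EF|^{2q}\le C_q\,\mathbb E\Big(\sum_k|F-F^k|^2\Big)^q .\tag{10}$$

To see this, let $\mathbb E_k$ denote conditioning on the first $k$ variables. The martingale differences of $F$ are $(\mathbb E_k-\mathbb E_{k-1})(F-F^k)$. Burkholder's inequality bounds $F-\mathbb EF$ in $L^{2q}$ by their square function. Stein's inequality, $\|(\sum|\mathbb E_kZ_k|^2)^{1/2}\|_{L^{2q}}\le C_q\|(\sum|Z_k|^2)^{1/2}\|_{L^{2q}}$, then gives (10); see [13].

For us $F^k$ is the same quantity as $F$, computed without particle $k$. We set $F=0$ on irregular configurations, and $F^k=0$ unless the remaining particles put between $1$ and $8\rho\ell^3$ points in every cube of side $\ell$. Then (10) holds for our averages up to a negligible error. If $F$ is translation invariant and attached to particle $i$, we fix $\mathbf x_i$ and omit the term $k=i$.

### B. Non-affine displacements

Fix $\mathbf n$. Let $\phi$ be the minimizer in (3), for the truncated springs, normalized by $\bar\phi=0$. It is linear in $\mathbf n$. The relaxed bonds $y_{ij}=\mathbf n\cdot\mathbf x_{ij}+\phi_j-\phi_i=\mathbf n\cdot\mathbf y_{ij}$ satisfy

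$$\sum_jf_{ij}y_{ij}=0 .\tag{11}$$

**Lemma 2.** *Outside a negligible event, $\|\phi\|_\infty\prec1$.*

*Proof.* Let $\eta^k$ be the change in $\phi$ when $k$ is removed, extended by $\eta^k_k=\eta^k_{k'}$. Subtracting the two equilibrium conditions gives, for every real $w$,

$$M^k(w,\eta^k)=\sum_jf_{kj}(w_j-w_k)\,y_{kj}.\tag{12}$$

Put $Y_k^2=\sum_jf_{kj}y_{kj}^2$. Take $w=\eta^k$ and use Lemma 1(b). Then add $T_k(w,\eta^k)$ to both sides of (12). This gives

$$M(\eta^k)\prec Y_k^2,\qquad M(w,\eta^k)\prec|\nabla w|_kY_k .\tag{13}$$

In particular $\eta_i^k-\bar\eta^k=M(\gamma_i,\eta^k)\prec|\nabla\gamma_i|_kY_k$. The normalizations give $\sum_{i\ne k}\eta^k_i=\phi_k$, so $\bar\eta^k\prec(|\phi_k|+Y_k)/N$. By minimality, $\sum_kY_k^2\prec N$ and $\|\phi\|_2^2\prec L^2M(\phi)\prec L^2N$. Hence $\sum_k|\bar\eta^k|^2\prec1$.

Let $K_{ik}=|\nabla\gamma_i|_k^2$ and fix an integer $q\ge9$. By Hölder's inequality,

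$$\Big(\sum_kK_{ik}Y_k^2\Big)^q\le\Big(\sum_kK_{ik}^{\frac{q-2}{q-1}}\Big)^{q-1}\sum_kK_{ik}^2Y_k^{2q}.$$

The first factor is $O_\prec(1)$ by (8). Also $\sum_iK_{ik}^2\prec1$, by (8) and the symmetry of $M^+$. Exchangeability gives $\mathbb E\phi_i=0$. Applying (10) to $\phi_i$ and averaging over $i$, we obtain

$$\mathbb E\phi_1^{2q}\prec1+\mathbb EY_1^{2q}.$$

Now test (11) against $\phi^{2q-1}$. The weights $w_{ij}=(\phi_j^{2q-1}-\phi_i^{2q-1})/(\phi_j-\phi_i)$ are comparable to $\phi_i^{2q-2}+\phi_j^{2q-2}$. By Cauchy–Schwarz,

$$\sum_{i,j} f_{ij}(\phi_j-\phi_i)^{2q}\le C_q\sum_{i,j} f_{ij}w_{ij}(\phi_j-\phi_i)^2\le C_q\sum_{i,j} f_{ij}w_{ij}|\mathbf x_{ij}|^2\prec\sum_i\phi_i^{2q-2}.$$

Thus $\mathbb E\phi_1^{2q}\prec1+(\mathbb E\phi_1^{2q})^{1-1/q}$, and so $\mathbb E\phi_1^{2q}\prec1$. Since $q$ is arbitrary, Markov's inequality and a union bound finish the proof. ∎

We add this bound, for all $\mathbf n$, to the definition of regularity. The regular event remains invariant under translations, relabellings and the symmetries of the cube. On it,

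$$\|\eta^k\|_\infty\prec1,\qquad M(\eta^k)\prec1,\qquad \bar\eta^k\prec N^{-1},\qquad\sum_k|M(w,\eta^k)|^2\prec M(w).\tag{14}$$

Define the local elastic energy, its mean and its fluctuation by

$$e_i=\tfrac12Y_i^2,\qquad c_L^2=\mathbb Ee_1,\qquad h=e-c_L^2 .$$

By cubic symmetry $c_L$ does not depend on $\mathbf n$. The trial field $\phi=0$ shows that it is bounded. Moreover $1/c_L\prec1$. Indeed, for $\mathbf n$ along an axis, the $y_{ij}$ add up to $L$ along each of the $(L/\ell)^2$ rows of representatives that wind around the box, and Cauchy–Schwarz bounds their energy from below.

### C. Resolvent estimates

**Lemma 3.** *Let $L^{-2}\le s\le1$ and $v=R_sg$. Let $v'$ solve the same equation without particle $k$. Put $\xi=v'-v$ away from $k$, and $\xi_k=\xi_{k'}$. For every $g'$,*

$$(g',\xi)\prec|\nabla R_sg'|_k\,|\nabla v|_k+|(R_sg')_k|\,\|g\|_\infty .\tag{15}$$

*Proof.* We have $(M^k+s)\xi=T_kv+[s\xi_k-(Mv)_k]\delta_k$. Pairing with $\xi$ gives

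$$M^k(\xi)+s\sum_{i\ne k}|\xi_i|^2=T_k(\xi,v)-\xi_k^*(Mv)_k .$$

By Lemma 1(b), the left side controls $\mathcal E=M(\xi)+s\|\xi\|_2^2$. Since $|\xi_k|^2\le(R_s)_{kk}\,\mathcal E$ and $(Mv)_k\prec|\nabla v|_k$, we find $\mathcal E\prec|\nabla v|_k^2$. Now pair $R_sg'$ with

$$(M+s)\xi=T_k(v+\xi)+[s\xi_k-(Mv)_k]\delta_k .$$

The bracket is at most $4\|g\|_\infty$ in modulus, by the maximum principle. ∎

For random vectors write $\langle u,v\rangle=N^{-1}\mathbb E(u,v)$. Let $I_g(s)=\langle g,R_sg\rangle$, so that $-I_g'(s)=\langle R_sg,R_sg\rangle$.

**Lemma 4.** *For $L^{-2}\le s\le1$,*

$$I_\phi(s)\prec s^{-1/2},\qquad I_h(s)\prec1,\qquad -I_h'(s)\prec s^{-1/2}.\tag{16}$$

*Proof.* Let $g$ be $\phi$ or $h$. Its counterpart without $k$ is $g^k=\phi+\eta^k$ or $g^k=e^k-c_L^2$, where $e^k$ is the local energy of the reduced system and $e^k_k=0$. In both cases $\|g^k\|_\infty\prec1$. Put $d^k=R_s(g^k-g)$, and let $Q$ be a deterministic bound on $\max_i\sum_k|d_i^k|^2$.

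Apply Lemma 3 with source $g^k$ and $g'=\delta_i$. Removing $k$ changes $v_i=(R_sg)_i$ by

$$O_\prec\Big(|d^k_i|+|\nabla R_s\delta_i|_k\big(|\nabla v|_k+Q^{1/2}\big)+(R_s)_{ik}\Big).$$

By (9), $\sum_k|\nabla R_s\delta_i|_k^2\prec1$ and $\sum_i|\nabla R_s\delta_i|_k^2\prec s^{-1/2}$. Also $\mathbb Ev_i=\mathbb E\bar g/s=0$ and $\langle v,Mv\rangle\le I_g(s)$. Using (10) with $q=1$ and averaging over $i$, we get

$$-I_g'(s)\prec Q+s^{-1/2}\,[1+I_g(s)].\tag{17}$$

For $g=\phi$ we have $d_i^k=M(M^+R_s\delta_i,\eta^k)+\bar\eta^k/s$. So $Q\prec s^{-3/2}$, by (9) and (14). Trivially $I_\phi(s)\prec1/s$. Thus $-I_\phi'\prec s^{-3/2}$, and integration from $s$ to $1$ proves the first claim.

For $g=h$, expand the squares:

$$e_i^k-e_i=\sum_jf_{ij}y_{ij}(\eta^k_j-\eta^k_i)+t_i^k,\qquad t_i^k\prec|\nabla\eta^k|_i^2+\mathbf 1_{|\mathbf x_{ik}|\le r_0}.\tag{18}$$

Pair this with a real vector $\zeta$. The functional $u\mapsto\sum_{i,j}\zeta_if_{ij}y_{ij}(u_j-u_i)$ is $O_\prec(\|\zeta\|_2M(u)^{1/2})$. It therefore equals $M(w,u)$ for some $w$ with $M(w)\prec\|\zeta\|_2^2$, and (14) applies to it.

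The matrix $|t_i^k|$ has row and column sums $O_\prec(1)$. The sums over $i$ follow from $M(\eta^k)\prec1$, and those over $k$ from (14) with $w=\gamma_j-\gamma_i$. By Schur's test, $\sum_k|(\zeta,e^k-e)|^2\prec\|\zeta\|_2^2$. The choice $\zeta=R_s\delta_i$ gives $Q\prec s^{-1/2}$.

Now (17) reads $-I_h'\le Ks^{-1/2}(1+I_h)$ for some $K=L^{o(1)}\ge1$. For $s\ge K^{-2}$ we have $I_h(s)\le K^2\langle h,h\rangle\prec1$. Below $K^{-2}$, the quantity $1+I_h$ grows by at most a factor $\exp2$. This proves the other two claims. ∎

## IV. THE BRILLOUIN PEAK

For $\mathbf p=p\,\mathbf n$, define the dispersion relation

$$\lambda_p=c_L^2p^2-b_L(\mathbf n)p^4,\qquad b_L(\mathbf n)=\frac1{24}\,\mathbb E\sum_jf_{1j}y_{1j}^4+I_h(L^{-2}).\tag{19}$$

It is a polynomial in $\mathbf p$, and $b_L\prec1$. Both terms of $b_L$ are nonnegative. This is the origin of the Boson peak.

From now on $\frac18\le\omega L^{1/10}\le8$ and $\mu=\omega^2$. Choose $\Lambda=\omega L^{o(1)}$ so large that $c_L\Lambda\ge2\omega$ and that Lemma 1(c) gives $M(u)\ge4\mu\|u\|_2^2$. Let

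$$\mathcal G_{qp}(s)=N^{-1}(E_q,R_sE_p).$$

By translation invariance its average is diagonal. In the notation of Ref. [1], the diagonal is the finite-volume version of $-G(p,-s)$.

**Proposition 5.** *For $|\mathbf p|,|\mathbf q|\le\Lambda$ and $s\in\{\mu,2\mu,3\mu\}$,*

$$\mathbb E\,\mathcal G_{pp}(s)=\frac{Z_p}{\lambda_p+s}+O_\prec(\omega),\qquad \operatorname{Var}\mathcal G_{qp}(s)\prec\frac1{N\omega^4},\tag{20}$$

*where $Z_p=1+O_\prec(\omega^2)$ does not depend on $s$.*

*Proof.* Write $\|u\|^2=\langle u,u\rangle$ and $\|u\|_-^2=\langle u,R_\mu u\rangle\le\|u\|^2/\mu$. Introduce the plane wave in the relaxed positions, $W=E_p\exp(\mathrm ip\phi)$. Along a bond, $W_j=W_i\exp(\mathrm i\theta_{ij})$ with $\theta_{ij}=py_{ij}\prec\omega$. Multiplication by $W$ or $W^*$ thus changes the form $M+\mu$ by a factor $O_\prec(1)$. By duality, $\|Wu\|_-\prec\|u\|_-$.

*An approximate eigenvector.* Put

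$$\psi=-p^2R_\mu h,\qquad U=W(1+\psi),\qquad r=(M-\lambda_p)U .$$

The vector $\psi$ is real, $\langle1,\psi\rangle=0$, and $\|\psi\|^2\prec\omega^3$ by (16). We have exactly

$$W_i^*(MU)_i=(M\psi)_i+\sum_jf_{ij}\,[1-\exp(\mathrm i\theta_{ij})]\,(1+\psi_j).$$

Expand the exponential, and use (11) and $M\psi=-p^2h-\mu\psi$. The result is

$$W_i^*r_i=\mathrm i\sum_jf_{ij}\beta_{ij}+O_\prec\Big(\omega^4+\omega^2|\psi_i|+\omega^2\sum_jf_{ij}|\psi_j|\Big),$$

where $\beta_{ij}=\theta_{ij}^3/6-\theta_{ij}(\psi_i+\psi_j)$. Since $\beta$ is antisymmetric, summation by parts bounds the squared $\|\cdot\|_-$ norm of the first term by $\mathbb E\sum_jf_{1j}\beta_{1j}^2\prec\omega^5$. The second term contributes $O_\prec(\omega^7/\mu)$. Therefore

$$\|r\|_-^2\prec\omega^5 .\tag{21}$$

Next, $M(U)=M(\psi)+\sum_{i,j}f_{ij}(1-\cos\theta_{ij})(1+\psi_i)(1+\psi_j)$. Averaging gives

$$\langle U,MU\rangle=c_L^2p^2-\frac{p^4}{24}\,\mathbb E\sum_jf_{1j}y_{1j}^4+\langle\psi,M\psi\rangle+2p^2\langle h,\psi\rangle+O_\prec(\omega^5).$$

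The two terms containing $\psi$ add up to $-p^4I_h(\mu)-\mu\|\psi\|^2$. By (16), $I_h(L^{-2})-I_h(\mu)\prec\omega$. Since $\|U\|^2=1+O_\prec(\omega^3)$, we conclude that

$$\langle U,r\rangle\prec\omega^5 .\tag{22}$$

*The mean.* We have $E_p-U=W[-\mathrm ip\phi-\psi+O_\prec(\omega^2)]$. By (16), $\|E_p-U\|_-^2\prec\omega$. Since $\phi$ and $\psi$ have zero average, $\langle U,E_p-U\rangle\prec\omega^2$. Hence we can write $E_p=zU+w$ with

$$\langle U,w\rangle=0,\qquad z=1+O_\prec(\omega^2),\qquad\|w\|_-^2\prec\omega .$$

The identity $R_sU=(U-R_sr)/(\lambda_p+s)$ gives

$$\langle U,R_sU\rangle=\frac{\|U\|^2}{\lambda_p+s}-\frac{\langle U,r\rangle-\langle r,R_sr\rangle}{(\lambda_p+s)^2},\qquad\langle w,R_sU\rangle=-\frac{\langle w,R_sr\rangle}{\lambda_p+s}.$$

Here $\lambda_p\ge0$ for large $L$, and $R_s\le R_\mu$. So (21) and (22) prove the first claim, with $Z_p=|z|^2\|U\|^2$.

*The variance.* By (11), $(M+s)W=W[s+c_L^2p^2+p^2h+O_\prec(\omega^3)]$. Also $\|E_p-W\|_\infty\prec\omega$. The maximum principle gives, at every particle,

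$$R_sE_p=\frac{W-v}{s+c_L^2p^2}+O_\prec(\omega^{-1}),\qquad v=p^2R_s(Wh).$$

We have $\|v\|_\infty\prec1$ and $\langle v,Mv\rangle\le p^4\|Wh\|_-^2\prec\omega^4$, so $\mathbb E|\nabla v|_k^4\prec\omega^4$. Since $|\nabla W|_k\prec\omega$, it follows that $\mathbb E|\nabla R_sE_p|_k^4\prec\omega^{-4}$.

By Lemma 3, removing $k$ changes $N\mathcal G_{qp}$ by $O_\prec(|\nabla R_sE_q|_k|\nabla R_sE_p|_k+1/s)$. The term $1/s$ also covers the contribution of particle $k$ itself. The mean square of this change is $O_\prec(\omega^{-4})$, and (10) completes the proof. ∎

## V. THE BOSON PEAK

### A. Counting the modes

Let $n_-$ denote the number of negative eigenvalues of a Hermitian matrix. For $|\mathbf p|\le\Lambda$, put

$$\chi(x)=\frac{\mu}{\sqrt{(x+\mu)(x+2\mu)}},\qquad u_p=N^{-1/2}\chi(M)E_p,\qquad \sigma_p=(M-\lambda_p)u_p .$$

Define the matrices $A_{qp}=(u_q,(M-\mu)u_p)$ and $B_{qp}=(\sigma_q,R_\mu\sigma_p)$. Then $B\ge0$, and we claim that

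$$n_-(A)\le n_-(M-\mu)\le n_-(A-2B).\tag{23}$$

The first inequality is the variational principle. For the second, let $v$ be orthogonal to all the $u_p$. Then $\chi(M)v$ is orthogonal to the plane waves with $|\mathbf p|\le\Lambda$, so its Rayleigh quotient is at least $4\mu$. Because $\chi$ is decreasing, the same holds for $v$. Hence $(v,(M-\mu)v)\ge\frac12(v,(M+\mu)v)$.

Write an arbitrary vector as $w=\sum_pg_pu_p+v$, with $g$ depending linearly on $w$. Put $\sigma=\sum_pg_p\sigma_p$. Then

$$(w,(M-\mu)w)\ge(g,Ag)+2\operatorname{Re}(v,\sigma)+\tfrac12(v,(M+\mu)v)\ge(g,(A-2B)g).$$

A negative subspace of $M-\mu$ is thus mapped injectively to one of $A-2B$. This proves (23).

By partial fractions, $A=\mu^2[3\mathcal G(2\mu)-2\mathcal G(\mu)]$. Proposition 5 shows that $\mathbb EA$ is diagonal, with entries

$$d_p=Z_p\,\chi(\lambda_p)^2(\lambda_p-\mu)+O_\prec(\omega^5),\qquad\text{and that}\quad\operatorname{Var}A_{qp}\prec\omega^4/N .\tag{24}$$

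Also $B_{pp}\le3\mu^2N^{-1}(E_p,F(M)E_p)$, where

$$F(x)=\frac{(x-\lambda_p)^2}{(x+\mu)(x+2\mu)(x+3\mu)}.$$

The three partial-fraction coefficients of $F$ are $O_\prec(1)$, and $F(\lambda_p)=0$. The pole terms of (20) therefore cancel, leaving

$$\mathbb EB_{pp}\prec\omega^5 .\tag{25}$$

Along each ray, $d\lambda_p/d(p^2)\ge c_L^2/2$. Across one cell of the momentum lattice, $\lambda_p$ varies by $O_\prec(\omega/L)$. For $t\ge\omega^5$, the number of momenta with $|\lambda_p-\mu|\le t$ is therefore $O_\prec(N\omega t)$.

Delete the rows and columns with $|\lambda_p-\mu|\le\omega^{5-\epsilon/2}$. This changes $n_-(A)$ and $n_-(A-2B)$ by $O(N\omega^{6-\epsilon})$. For the remaining momenta, $d_p$ has the sign of $\lambda_p-\mu$ and $|d_p|^{-1}\prec|\lambda_p-\mu|^{-1}$. Summing over dyadic shells gives $\sum_p|d_p|^{-1}\prec N\omega$.

Multiply the remaining matrices on both sides by $\operatorname{diag}(|d_p|^{-1/2})$, which preserves $n_-$. Then $A$ becomes $\operatorname{diag}(\operatorname{sign}d_p)+A'$ and $B$ becomes $B'\ge0$. By (24) and (25),

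$$\mathbb E\operatorname{tr}A'^2\prec\frac{\omega^4}N(N\omega)^2=N\omega^6,\qquad\mathbb E\operatorname{tr}B'\prec N\omega^6 .$$

Separate from $A'$ and $2B'$ their eigenvalues of modulus at least $1/2$. These parts have total rank at most $4\operatorname{tr}A'^2+4\operatorname{tr}B'$. What remains has total norm below $1$, and cannot change the inertia of a diagonal matrix of signs. So the averages of both sides of (23) equal $\#\{\mathbf p:|\mathbf p|\le\Lambda,\ \lambda_p<\mu\}+O(N\omega^{6-\epsilon})$.

The surface $\lambda_p=\omega^2$ is

$$p=\frac\omega{c_L}\Big[1+\frac{b_L(\mathbf n)\,\omega^2}{2c_L^4}+O_\prec(\omega^4)\Big].$$

Let $\bar b_L$ be the angular average of $b_L$, and let $\mathcal N_L(\omega)=N^{-1}\mathbb E\,n_-(M-\omega^2)$. Computing the enclosed volume, we obtain

$$\mathcal N_L(\omega)=\alpha_L\omega^3+\beta_L\omega^5+O(\omega^{6-\epsilon}),\qquad\alpha_L=\frac1{6\pi^2\rho c_L^3},\qquad\frac{\beta_L}{\alpha_L}=\frac{3\bar b_L}{2c_L^4}.\tag{26}$$

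### B. The thermodynamic limit

Take a much larger sample, with all its springs. Deleting those longer than $r_0$ subtracts a positive matrix whose mean trace per particle is $O_\prec(L^{-10})$. Apart from a piece of mean rank $O_\prec(L^{-5})$ per particle, this matrix has norm at most $L^{-5}$.

Next cut the sample into cubes of side $L$. Bring the number of particles in each to $N$ by random additions or deletions, and close each cube periodically. This alters a mean fraction $O_\prec(1/L)$ of the rows and produces copies of our finite system. By the min-max principle, for large $L$,

$$\mathcal N_L(\omega-\omega^{10})-\omega^9\le\mathcal N(\omega)\le\mathcal N_L(\omega+\omega^{10})+\omega^9 .$$

The same comparison shows that the limiting spectral distribution exists. From (26),

$$\mathcal N(\omega)=\alpha_L\omega^3+\beta_L\omega^5+O(\omega^{6-\epsilon})\qquad\text{for }\ \tfrac14\le\omega L^{1/10}\le4 .\tag{27}$$

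The left side does not depend on $L$. Compare sizes $L\le L'\le4L$ at the two frequencies $\omega=L^{-1/10}$ and $2\omega$. This gives

$$\alpha_L-\alpha_{L'}=O(\omega^{3-\epsilon}),\qquad\beta_L-\beta_{L'}=O(\omega^{1-\epsilon}).$$

Summing over geometrically growing sizes, $\alpha_L$ and $\beta_L$ converge at these rates to finite limits $\alpha$ and $\beta$. We may therefore substitute the limits in (27).

Since $c_L$ is bounded and $\alpha$ is finite, $c_L$ tends to a limit $c\in(0,\infty)$. This is the limit (3): restoring the long springs can only raise the minimum, and the trial field $\phi$ shows that it rises by $o(1)$ per particle. We have proved (4), with

$$a=\lim_{L\to\infty}\frac{3\bar b_L}{2c_L^4}.\tag{28}$$

### C. The lower bound

The angular average of $(\mathbf n\cdot\mathbf y)^4$ is $|\mathbf y|^4/5$, and $\mathbb E\sum_jf_{1j}|\mathbf y_{1j}|^2=6c_L^2$. Drop $I_h\ge0$ from (19) and apply Cauchy–Schwarz:

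$$\bar b_L\ge\frac1{120}\,\mathbb E\sum_jf_{1j}|\mathbf y_{1j}|^4\ge\frac{(6c_L^2)^2}{120\,\mathbb E\sum_jf_{1j}}\longrightarrow\frac{3c^4}{10\,\omega_0^2}.$$

With (28), this gives (5) and completes the proof of Theorem 1. ∎

For the Corollary, write $C(T)=\int\Phi(\omega/T)\,d\mathcal N(\omega)$ with $\Phi(x)=x^2/[4\sinh^2(x/2)]$. Insert (4), integrating the remainder by parts. The values $\int_0^\infty x^2\Phi\,dx=4\pi^4/15$ and $\int_0^\infty x^4\Phi\,dx=16\pi^6/21$ give (6).

Both $\mathcal N(\omega)/\omega^3$ and $C(T)/T^3$ start at their Debye values, rise above them because $a>0$, and vanish at infinity. They are upper semicontinuous, so their maxima are attained. Finally, $\mathcal N\le1$ places the first maximum below $\omega_D$. ∎

## VI. AN EXAMPLE: DENSE SYSTEMS

The bare dispersion relation $\rho[\hat f(0)-\hat f(p)]$ of Ref. [1] suggests (7). To prove it we must exchange the limits $\omega\to0$ and $\rho\to\infty$.

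### A. Reduction to a finite box

The estimates of Secs. III–V depend on large $\rho$ only through powers of the number of particles per cell. They hold unchanged when $1\le\rho\le L^{o(1)}$. Hence there is a $K\ge100$ such that (27) holds with error at most $\omega^{5.9}$ whenever $\rho\ge2$ and $L\ge\rho^K$. Otherwise there would be a sequence of counterexamples with $\rho=L^{o(1)}$. In this statement, the averages defining $\alpha_L$ and $\beta_L$ use regularity in its original, geometric sense.

Take the smallest allowed $L\ge\rho^K$. The argument of Sec. V B gives $|\alpha-\alpha_L|+|\beta-\beta_L|=O(\rho^{-9})$. It is enough to prove that

$$c_L^2\sim\rho m_2/6,\qquad\bar b_L\sim\rho m_4/120\qquad(\rho\to\infty).\tag{29}$$

Indeed, $\alpha_L$ and $\beta_L$ are then of orders $\rho^{-5/2}$ and $\rho^{-7/2}$, so $a\sim3\bar b_L/(2c_L^4)$, which is (7). Below, the constants $C$ do not depend on $\rho$, and $r_0=\rho^{o(1)}$.

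### B. The strain becomes affine

Outside a negligible event, every axis-parallel cube with side between $1$ and $2$ holds between $\rho/C$ and $C\rho$ particles. The sums $D_i=\sum_jf_{ij}$ are then of order $\rho$. Tile the box with such cubes, indexed by $z$, and let $u_z$ be the mean of $u$ in cube $z$. We have

$$CM(u)\ge\rho\sum_i|u_i-u_{z(i)}|^2+\rho^2\sum_{z\sim z'}|u_z-u_{z'}|^2 .\tag{30}$$

By the lattice Sobolev inequality, $\max_z|u_z-\bar u|^2\le C\rho^{-2}M(u)$. Hence, for every $i$,

$$\sum_jf_{ij}|u_j-\bar u|^2\le C\rho^{-1}M(u).\tag{31}$$

Both bounds also hold for the system without $k$, with the weights $f_{kj}$ allowed in (31).

Extend $\eta^k$ this time by $\eta_k^k=\bar\eta^k=\phi_k/(N-1)$. Then $T_k(\eta^k)\le C\rho^{-1}M^k(\eta^k)$. Put $y_*=r_0+2\|\phi\|_\infty$, so that $Y_k^2\le C\rho y_*^2$. Equations (12) and (30) give

$$M(\eta^k)\le Cy_*^2,\qquad\|\eta^k-\bar\eta^k\|_\infty\le Cy_*,\qquad\sum_k|M(w,\eta^k)|^2\le C\rho y_*^2M(w).\tag{32}$$

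For $i\ne k$, equation (12) with $w=\delta_i$ reads

$$\eta_i^k-\bar\eta^k=D_i^{-1}\sum_jf_{ij}(\eta_j^k-\bar\eta^k)+D_i^{-1}f_{ik}\,(y_{ki}+\eta_i^k-\eta_k^k).$$

By (31), the first term is $M(w_i,\eta^k)$ for a vector $w_i$ with $M(w_i)\le C\rho^{-2}$. Using (32) on both terms,

$$\sum_k|\eta_i^k-\bar\eta^k|^2\le Cy_*^2/\rho .\tag{33}$$

Also $\sum_k|\bar\eta^k|^2\le Cy_*^2/N$. So (10) gives $\mathbb E\|\phi\|_\infty^{2q}\le C_qN\rho^{-q}\,\mathbb Ey_*^{2q}$. For large $q$, the part of the right side containing $\phi$ is absorbed on the left. It follows that $\|\phi\|_\infty\le\rho^{-1/3}$ outside a negligible event.

Thus $y_{ij}=\mathbf n\cdot\mathbf x_{ij}+O(\rho^{-1/3})$. This proves (29) for $c_L$ and for the first term of $b_L$. It also gives $\langle h,h\rangle\le\rho^{4/3+o(1)}$.

### C. The energy fluctuations

It remains to show that $I_h(L^{-2})=o(\rho)$. Let $H_z$ be the sum of $h_i$ over cube $z$, which has zero average. Let $\Delta$ be the lattice Laplacian. The dual form of (30) is

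$$(h,R_sh)\le C\rho^{-1}\|h\|_2^2+C\rho^{-2}\big(H,(-\Delta+s/\rho)^{-1}H\big).\tag{34}$$

Consider $\sum_z\zeta_zH_z$ for deterministic real $\zeta$, and put $\zeta_i=\zeta_{z(i)}$. Removing $k$ changes it by $\sum_i\zeta_i(e_i^k-e_i)+c_L^2\zeta_k$. Use the decomposition (18). Its linear part is $M(w,\eta^k)$, with $M(w)\le C\rho r_0^2\sum_i\zeta_i^2$. Its remainder satisfies

$$|t_i^k|\le|\nabla\eta^k|_i^2+Cr_0^2\,(f_{ik}+\rho\,\mathbf 1_{i=k}),$$

and has row and column sums at most $C\rho r_0^2$, by (32) and (33). The squared changes therefore add up to at most $C\rho^2r_0^4\sum_i\zeta_i^2\le C\rho^3r_0^4\sum_z\zeta_z^2$.

By (10), the covariance matrix of $H$ has norm at most $\rho^{3+o(1)}$. In three dimensions, $\operatorname{tr}(-\Delta+L^{-2}/\rho)^{-1}\le CL^3$. Hence (34) gives $I_h(L^{-2})\le\rho^{1/3+o(1)}$. This proves (29), and with it (7).

Finally, $f(r)=\exp[-(r-1)^2/\delta^2]$ is admissible for every $\delta>0$, and $m_0m_4/m_2^2\to1$ as $\delta\to0$. This completes the proof of Theorem 2. ∎

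For the Gaussian springs of Ref. [1], the limit (7) equals $3/4$.

## VII. CONCLUSIONS

For uncorrelated particles in three dimensions with admissible springs, Debye's law holds with the true sound velocity, and its first correction is positive at every density. The existence of a Boson peak in the Gaussian model of Ref. [1] therefore requires neither a low density nor a nearby instability.

The optimal constant has a simple meaning. The simple cubic crystal with unit nearest-neighbour springs has $c=1$, $\bar b=1/20$ and $\omega_0^2=6$, so that $a\omega_0^2=9/20$. At equal mean square frequency, the relative excess of the disordered solid starts to grow at least as fast as that of this crystal. By (19), the difference comes from the spread of the relaxed bond lengths and from the fluctuations of the local elastic energy.

The result also limits how far an excess of modes can coexist with a linear dispersion, a point stressed in Ref. [1]. By (28), the relative excess of $\mathcal N$ is, to leading order, three times the relative drop of the phase velocity $\sqrt{\lambda_p}/p$, averaged over directions.

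We have not determined the height of the maximum, or its position beyond the bound $\omega<\omega_D$. Correlated positions, vector displacements and springs of both signs are not covered. The sign argument does use positivity. For the springs $(1-\alpha r^2)\exp(-r^2/2)$ of Ref. [1], the bare dispersion is proportional to $(1-5\alpha)p^2-(1-7\alpha)p^4/4+\dots$, which bends upward when $1/7<\alpha<1/5$.
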